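# LOCAL MINIMIZATION OF GENERIC SEMIALGEBRAIC LIPSCHITZ FUNCTIONS ALONG FIXED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsmooth objective, the Audet–Dennis analysis of pattern search gives optimality conditions only along the finitely many directions that are polled. We show that $n$ fixed directions can nevertheless suffice to find a local minimizer. We describe a randomized derivative-free method that evaluates the objective only on lines through the incumbent parallel to a fixed orthonormal basis, and that lowers the objective at every iteration. Let $f_0$ be any locally Lipschitz semialgebraic function. For almost every $v$ such that $f(x)=f_0(x)-v^Tx$ has bounded level sets, almost every basis, and almost every starting point, the iterates converge with probability one to a strict local minimizer of $f$. Neither convexity nor Clarke regularity is assumed. For $n\ge4$, no descent method confined to such lines has this property without the perturbation $v$. The results are asymptotic and give no bound on the number of evaluations.

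**Key words.** direct search, coordinate descent, nonsmooth optimization, local minimizer, semialgebraic function

**AMS subject classifications.** 90C56, 90C30, 49J52, 65K05

## 1. Introduction.

Audet and Dennis [2] brought the Clarke calculus [7] to the generalized pattern search (GPS) methods of Torczon [19]. They proved that if the objective is Lipschitz near the limit of a refining subsequence, then its generalized derivatives there are nonnegative along the directions polled infinitely often. They also showed, with the $\ell_1$ norm in the plane, that this limit need not be stationary. Coordinate descent has the same defect, which is usually excluded by assuming that the nonsmooth part of the objective is separable [20]. Even on smooth problems, GPS satisfies only partial second order conditions [1].

The usual remedy is to use more directions. Dense sets of directions lead to Clarke stationarity [3, 18], and a random direction at every iteration leads to directional stationarity [14]. Trial points that become dense in a ball lead to local minimizers [6]. Here we keep the directions fixed and change only the choice of the step. The problem is

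$$\min_{x\in\mathbb R^n}f(x),\qquad f\text{ locally Lipschitz},\quad n\ge2. \tag{1.1}$$

There are two obstacles. The first is a ridge. On $|x_1|+\epsilon|x_2|$, exact minimization along any $d$ with $|d_1|>\epsilon|d_2|$ lands on the line $x_1=0$, where no such direction is a descent direction. The second is a stationary point that is not a minimizer. Without Clarke regularity, such a point can look exactly like a sharp minimizer except inside one narrow cone that contains none of the search directions (Example 3.2). Most of our work concerns this second obstacle.

Our method overcomes both when the stationary points are nondegenerate with distinct values and the directions are in general position (Theorem 3.9). These conditions hold for almost every linear perturbation of a locally Lipschitz semialgebraic function with bounded level sets, and almost every orthonormal basis (Theorem 3.12). The closest results concern methods that use subgradients. Bianchi, Hachem, and Schechtman [4] and Davis, Drusvyatskiy, and Jiang [9] showed that randomly perturbed subgradient methods converge only to local minimizers on generic semialgebraic problems. They assume weak convexity and Clarke regularity, respectively. We assume neither.

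Several ingredients come from earlier work. Accepting the smallest available improvement is the *reluctant* dynamics studied for spin glasses, where it has also been combined with greedy moves [8]. Accepting a random improving point on a line is the idea of improving hit-and-run [21]. Following the norm of a density relative to a cooling Gibbs measure is standard for simulated annealing [15]; we apply that technique to a method that never moves uphill. The use of Verdier stratifications follows [4, 9], and the genericity argument is in the spirit of [10, 13].

Section 2 states the algorithm. Section 3 proves a criterion for the iterates to leave a set, applies it at stationary points, and then treats semialgebraic functions. Section 4 discusses the limits of the results.

## 2. A search along fixed directions.

Fix an orthonormal basis $d_1,\dots,d_n$. A *basis line* is a line parallel to some $d_i$. The parameters are positive numbers $b_k$ and integers $N_k$ with

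$$\sum_k b_k=\infty,\qquad \sum_k b_k^2<\infty,\qquad N_k\ge(k+2)^2. \tag{2.1}$$

They do not depend on $f$. One may take $b_k=(k+1)^{-2/3}$.

**A FIXED-DIRECTION SEARCH ALGORITHM.**

- *Initialization*: Choose $x_0$ and set $k=0$.
- SAMPLE *step*: Choose $i$ uniformly from $\{1,\dots,n\}$. Draw $y_1,\dots,y_{N_k}$ independently and uniformly from
 $$\{y\in x_k+\mathbb Rd_i:\ f(y)<f(x_k)\}.$$
 Let $\hat y$ be the sample with the *largest* value of $f$.
- SELECT *step*: With probability $\exp\big(-b_kN_k(f(x_k)-f(\hat y))\big)$, set $x_{k+1}=\hat y$ (a *reluctant move*). Otherwise set $x_{k+1}=y_1$ (a *drop*). Increase $k$ by one and repeat.

We suppose that a ball containing $\{f\le f(x_0)\}$ is known. The samples are then obtained by drawing uniformly from the chord of this ball and discarding points that do not improve $f$. Lemma 3.4 shows that, under our assumptions, each iteration almost surely uses finitely many evaluations. The method shares with GPS a finite set of directions and the acceptance of arbitrarily small decreases. It uses no mesh, so it is not an instance of GPS.

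A heuristic explains the two moves. Take $f(x)=\|x\|_1$ and the coordinate directions. A reluctant move does little more than randomize the sign of a coordinate. A drop occurs with probability about $b_k|x_i|$ and multiplies $|x_i|$ by a uniform number in $(0,1)$. Large coordinates are therefore reduced more often than small ones, and the law of $x_k$ approaches a density proportional to $e^{-\beta_kf}$, where $\beta_k=\sum_{l<k}b_l/n$. So the iterates keep visiting every side of their limit.

## 3. Convergence analysis.

The main result is Theorem 3.9. All of its probabilistic content is in Proposition 3.5, which needs no smoothness beyond Lipschitz continuity.

### 3.1. Assumptions and nondegeneracy.

We use coordinates in which $d_i=e_i$, and we write $\partial_if=\nabla f\cdot d_i$. A point is *stationary* if $0\in\partial f(x)$. The generalized gradient $\partial f(x)$ is the convex hull of the limits of nearby gradients, and any null set may be ignored in forming it [7, Theorem 2.5.1]. Hence $x$ is nonstationary exactly when some vector $w$ satisfies $w\cdot\nabla f\ge1$ almost everywhere (a.e.) near $x$.

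**DEFINITION 3.1.** *A stationary point $\hat x$ is* nondegenerate *if $f$ is directionally differentiable at $\hat x$ and there are $C^2$ coordinates $(s,u)\in\mathbb R^j\times\mathbb R^{n-j}$ centered at $\hat x$, with $s=(s_+,s_-)$, in which $\tilde f=f-f(\hat x)$ has the following properties near the origin:*

(i) $\tilde f(s,0)=\|s_+\|^2-\|s_-\|^2$.

(ii) *As $(s,u)\to0$ within a set of full measure,*
$$\nabla_s\tilde f(s,u)-\nabla_s\tilde f(s,0)=O(\|u\|),\qquad u\cdot\nabla_u\tilde f(s,u)=\tilde f(s,u)-\tilde f(s,0)+o(\|u\|).$$

(iii) *There is a Lipschitz, positively homogeneous map $V$ on $\mathbb R^{n-j}$ with $V(u)\cdot\nabla_u\tilde f(s,u)\ge\|u\|$ a.e.*

Any block of variables may be absent. We fix one such coordinate system at each nondegenerate point, and we let $T$ be the tangent space to $\{u=0\}$ at $\hat x$. When $j=n$, the definition describes a Morse critical point.

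*Example* 3.2. Let $\omega$ be a unit vector, let $\Lambda\ge2$, and set
$$f(x)=g(x)+\|x\|^2,\qquad g(x)=\min\big\{\|x\|,\ \Lambda\|x-(\omega\cdot x)\omega\|-\omega\cdot x\big\}.$$
Outside the cone of half-angle $2\arctan(1/\Lambda)$ about $\omega$, we have $g(x)=\|x\|$, and steepest descent curves run straight to the origin. The origin is stationary, but $f$ decreases along $\omega$.

The origin is nondegenerate with $j=0$. Near a ray on which $g\ne0$, the direction of the ray or its opposite is a uniform ascent direction. Near a ray on which $g=0$, the function $g$ is smooth with nonzero gradient. A partition of unity on the sphere then gives $V$.

We use the following assumptions.

**A1:** $f$ is locally Lipschitz and all its level sets are bounded.

**A2:** For each $i$, $\partial_if\ne0$ a.e.

**A3:** All stationary points are nondegenerate, and no two have the same value.

**A4:** At each stationary point, $T$ is $\{0\}$, or $T$ is $\mathbb R^n$, or the only diagonal matrices that map $T$ into itself are multiples of the identity.

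**A5:** If a basis line through a strict local minimizer $\hat x$ contains another point of value $f(\hat x)$, then it contains a point of lower value.

In the proofs, $x_0$ is uniformly distributed on a nonempty set $\{f<c_0\}$. Since $c_0$ is arbitrary, Fubini's theorem turns each almost sure conclusion into one that holds from almost every starting point.

### 3.2. One iteration on one line.

Assume A1 and A2. Let $L$ be a Lipschitz constant of $f$ on the convex hull of $\{f\le c_0+1\}$, and let $C_0$ be $L$ times the diameter of that set.

On almost every line $\ell$ parallel to $d_i$, we have $\partial_if\neq0$ a.e. Fix such a line, and let integrals over it be taken with respect to length. Every level of $f$ has length zero on $\ell$. Hence
$$M(z)=\operatorname{length}\{y\in\ell:f(y)<z\}$$
is continuous, and $M\circ f$ carries length on $\ell$ to Lebesgue measure on $(0,\infty)$. The Lipschitz property gives

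$$z'-z\le L\,(M(z')-M(z))\qquad\text{for }\min_\ell f\le z\le z'\le c_0+1. \tag{3.1}$$

For $N\ge2$ and $x\in\ell$ with $M(f(x))>0$, put
$$r(x,z)=\frac{N\,M(z)^{N-1}}{M(f(x))^N}\quad\text{if }z<f(x),\qquad r(x,z)=0\quad\text{otherwise}.$$
The worst of $N$ improving samples from $x$, denoted by $\hat y$, has density $r(x,f(\cdot))$.

**LEMMA 3.3.** *On such a line the following statements hold.*

(i) *For every $z$, $\int_\ell r(x,z)\,dx\le N/(N-1)$.*

(ii) *If $M(z)>0$, $z\le c_0$, and $N>C_0$, then the points with $f(x)\le z+C_0/N$ contribute at least $1/2$ to this integral.*

(iii) *If $f(x)\le c_0$, then $\mathbb E\,[N^2(f(x)-f(\hat y))^2]\le2C_0^2$.*

(iv) *If $w$ is Lipschitz on $\ell$ and $\partial_iw\le p$ a.e., then*
$$\mathbb E\,[w(\hat y)\,\partial_if(\hat y)]\le pN\,\mathbb E\,[f(x)-f(\hat y)].$$

*Proof.* If $M(z)=0$, the integral in (i) vanishes. Otherwise it equals $\int_{M(z)}^\infty NM(z)^{N-1}\mu^{-N}d\mu=N/(N-1)$. The range $\mu\le(1+1/N)M(z)$ contributes
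$$\frac N{N-1}\big(1-(1+1/N)^{1-N}\big)\ge\frac N{2N-1}\ge\frac12,$$
and on this range (3.1) gives $f(x)-z\le C_0/N$. This proves (ii).

The variable $X=N\log\big(M(f(x))/M(f(\hat y))\big)$ is exponential with mean one. By (3.1), $N(f(x)-f(\hat y))\le C_0X$, which gives (iii).

For (iv), let $P(y)=\int_{f(y)}^\infty r(x,z)\,dz$. This function is nonnegative, Lipschitz, and compactly supported on $\ell$, and $\partial_iP=-r(x,f)\,\partial_if$ a.e. Integration by parts gives
$$\mathbb E\,[w(\hat y)\partial_if(\hat y)]=\int_\ell P\,\partial_iw\le p\int_\ell P=p\int r(x,z)M(z)\,dz=pN\int_{-\infty}^{f(x)}\mathbb P(f(\hat y)<z)\,dz .$$
The last integral is $\mathbb E[f(x)-f(\hat y)]$. ∎

**LEMMA 3.4.** *Under* A1 *and* A2, *every iteration is almost surely finite and every $x_k$ has a bounded density. Given $x_k=x$ and the line $\ell$, the density of $x_{k+1}$ on $\ell$ is $R(x,\cdot)+J(x,\cdot)$, where, with $b=b_k$ and $N=N_k$,*

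$$R(x,y)=r(x,f(y))\,e^{-bN(f(x)-f(y))},\qquad J(x,y)=b\int_{f(y)}^\infty r(x,z)\,e^{-bN(f(x)-z)}dz. \tag{3.2}$$

*Proof.* Suppose that $x_k$ has a bounded density. Then almost surely $\partial_if(x_k)\ne0$, so the improving set has positive length and the sampling terminates.

The formula for $R$ describes reluctant moves. To describe drops, draw a level $z<f(x)$ with density $bNe^{-bN(f(x)-z)}$ and declare a drop when all the samples have values below $z$. This has the probability prescribed in the SELECT step. Given $z$, the density of $y_1$ on this event is $M(z)^{N-1}/M(f(x))^N$ on $\{f<z\}$. Integrating over $z$ gives $J$.

By Lemma 3.3(i), the integral of $R+J$ over $\{x\in\ell:f(x)\le c_0\}$ is at most $2+2b(c_0-\min f)$. So $x_{k+1}$ has a bounded density. ∎

### 3.3. A criterion for leaving a set.

For a bounded Borel function $\Psi$, define
$$\mathcal V_z(\Psi)=\sum_{i=1}^n\int_{\ell\parallel d_i}\ \min_{a\in\mathbb R}\int_{\ell\cap\{f<z\}}(\Psi-a)^2\ d\ell ,$$
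where $d\ell$ is Lebesgue measure on $d_i^\perp$. This quantity is nondecreasing in $z$.

We say that a function $\Gamma\ge0$ *leaks below $m$ with constant $H$* if, for all sufficiently small $t>0$,

$$\int_{\{\Gamma\le t\}}\Psi^2\le H\,\mathcal V_{m+Ht}(\Psi)\qquad\text{whenever }\Psi=0\text{ on }\{f<m\}. \tag{3.3}$$

**PROPOSITION 3.5.** *Assume* A1 *and* A2. *Let $S\subset\{m<f\le c_0\}$ be a Borel set, $\Gamma\ge0$ a bounded Borel function, and $W$ a Lipschitz vector field. Suppose that, for some positive $\alpha,\tau,\epsilon,C$,*

$$\operatorname{vol}(S\cap\{\Gamma\le t\})\le Ct^\alpha\quad\text{for all }t>0, \tag{3.4}$$

$$\partial_iW_i\le\tau/n\ \text{ a.e. for each }i,\qquad W\cdot\nabla f\ge f-m+\epsilon\Gamma\ \text{ a.e. on }S. \tag{3.5}$$

*Suppose also that one of the following holds:*

(a) $\tau<\alpha$;

(b) *$\Gamma$ leaks below $m$ with constant $H$, and for some $K>0$,*
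$$\tau-\alpha<\min\{\epsilon K/2,\ \eta\},\qquad\text{where }\ \eta=\frac{\tau e^{-HK-1}}{4nH}.$$

*Then almost surely $x_k\notin S$ for infinitely many $k$.*

*Proof.* Subtract a constant from $f$ so that $m=0$. Put
$$q=1+\frac1{\alpha+1},\qquad h_k=\frac{b_k}\tau,\qquad \beta_0=1,\qquad\beta_{k+1}=\beta_k+h_k,\qquad\pi_k=e^{-\beta_kf}.$$
By (2.1), $\beta_k\to\infty$, $\sum h_k/\beta_k=\infty$, and $\beta_k/N_k\to0$. The symbol $e_k$ denotes a constant multiple of $b_k^2+1/N_k$, where the constant may change from line to line. Thus $\sum e_k<\infty$.

Fix $k_0$. For $k\ge k_0$, let $\rho_k$ be the density of $x_k$ restricted to the event $\{x_{k_0},\dots,x_k\in S\}$. The numbers $\int\rho_k$ are nonincreasing, and it suffices to prove that they tend to zero. Set
$$\psi_k=\rho_k/\pi_k,\qquad Q_k=\int\psi_k^q\,\pi_k .$$
Each $\psi_k$ is bounded and vanishes outside $S$.

Take $k$ large, and omit it from $b_k,N_k,h_k,\beta_k$. Write $\iint$ for $\frac1n\sum_i\int_{\ell\parallel d_i}d\ell\int_\ell dx\int_\ell dy$. By Lemma 3.4,

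$$Q_{k+1}=\int\psi_{k+1}^{q-1}\rho_{k+1}=\iint\psi_k(x)\,\psi_{k+1}(y)^{q-1}\,\pi_k(x)\,(R+J)(x,y). \tag{3.6}$$

For $A,B\ge0$ and $\Theta>0$, the weighted arithmetic-geometric mean inequality gives

$$qAB^{q-1}\le\Theta^{1-q}A^q+(q-1)\Theta B^q, \tag{3.7}$$

$$qAB^{q-1}\le A^q+(q-1)B^q-(q-1)(A^{q/2}-B^{q/2})^2. \tag{3.8}$$

For (3.8), note that the right side equals $(2-q)A^q+2(q-1)(AB)^{q/2}$.

In (3.6), take $A=\psi_k(x)$ and $B=\psi_{k+1}(y)$. Apply (3.8) to the part containing $J$. Apply (3.7) to the part containing $R$, with
$$\Theta=e^{\theta-nh\,a_i(y)},\qquad\theta=bN(f(x)-f(y)),\qquad a_i=W_i\,\partial_if .$$
We estimate the three kinds of terms that result.

*Terms in $\psi_k^q$.* For $x\in S$ and a given $i$, the coefficient of $\psi_k(x)^q\pi_k(x)$ is
$$\mathbb E\,e^{-q\theta+(q-1)nh\,a_i}+1-\mathbb E\,e^{-\theta},$$
where $\theta$ and $a_i$ are evaluated at $y=\hat y$. We use $e^t\le1+t+t^2$ for $t\le1$, together with $1-e^{-\theta}\le\theta$ and Lemma 3.3(iii). The coefficient is then at most
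$$1-(q-1)\big(\mathbb E\theta-nh\,\mathbb Ea_i\big)+e_k .$$
Lemma 3.3(iv), with $p=\tau/n$, gives $nh\,\mathbb Ea_i\le\mathbb E\theta$. So these terms total at most $(1+e_k)Q_k$.

*Terms in $\psi_{k+1}^q$.* The factor $e^\theta$ in $\Theta$ cancels the exponential in $R$. Moreover, $\pi_k(x)\le e^{-\beta z}$ whenever $r(x,z)>0$. By Lemma 3.3(i), the coefficient of $(q-1)\psi_{k+1}(y)^q$ is therefore at most
$$\frac N{N-1}\,\pi_k(y)\Big(\frac1n\sum_ie^{-nh\,a_i(y)}+\frac b\beta\Big).$$
We have $\pi_k=\pi_{k+1}e^{hf}$ and $\sum_ia_i=W\cdot\nabla f$. By (3.5), for almost every $y\in S$ the coefficient is at most
$$\pi_{k+1}(y)\Big(1+\frac h\beta\big(\tau-\epsilon\beta\Gamma(y)\big)+e_k\Big).$$

*The squares.* These contribute $-(q-1)\mathcal E$, where, with $\Psi=\psi_{k+1}^{q/2}$,
$$\mathcal E=\iint\big(\psi_k(x)^{q/2}-\Psi(y)\big)^2\pi_k(x)J(x,y)\ge0.$$
In case (a) we discard $\mathcal E$ and set $\eta=K=0$.

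In case (b), insert (3.2) and fix $\ell$ and $z\le c_0$. The integral in $y$ runs over $\ell\cap\{f<z\}$, so it is at least the minimum that appears in $\mathcal V_z(\Psi)$. If $M(z)>0$, Lemma 3.3(ii) shows that the remaining integral in $x$ is at least
$$\tfrac12e^{-\beta z}e^{-(b+\beta/N)C_0}\ge\tfrac14e^{-\beta z}.$$
Keep only the levels $z\in[HK/\beta,(HK+1)/\beta]$, and use (3.3) with $t=K/\beta$. Since $\pi_{k+1}\le1$ on $S$,
$$\mathcal E\ge\frac{b\,e^{-HK-1}}{4n\beta}\,\mathcal V_{HK/\beta}(\Psi)\ge\eta\,\frac h\beta\int_{\{\beta\Gamma\le K\}}\psi_{k+1}^q\pi_{k+1}.$$

*Conclusion.* In either case there is a $c>0$, independent of $k$, such that
$$\tau-\epsilon\beta\Gamma-\eta\,\mathbf 1_{\{\beta\Gamma\le K\}}\le\alpha-c(1+\beta\Gamma).$$
Let $\tilde Q_{k+1}=\int\psi_{k+1}^q(1+\beta\Gamma)\pi_{k+1}$. The three estimates give
$$\Big(1-(q-1)\alpha\frac h\beta-e_k\Big)Q_{k+1}+c(q-1)\frac h\beta\,\tilde Q_{k+1}\le(1+e_k)Q_k .$$
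For $Y_k=\beta_k^{-(q-1)\alpha}Q_k$, this becomes
$$Y_{k+1}+c(q-1)\frac h\beta\,\beta^{-(q-1)\alpha}\tilde Q_{k+1}\le(1+e_k)Y_k .$$
Hence $Y_k$ is bounded, and the second term on the left is summable in $k$.

Finally, Hölder's inequality and (3.4) give
$$\Big(\int\rho_{k+1}\Big)^q\le\tilde Q_{k+1}\Big(\int_S(1+\beta\Gamma)^{-\alpha-1}\Big)^{q-1}\le C'\beta^{-(q-1)\alpha}\tilde Q_{k+1}.$$
Thus $\sum_k(h_k/\beta_k)(\int\rho_{k+1})^q<\infty$. Since $\sum h_k/\beta_k=\infty$, we obtain $\int\rho_k\to0$. ∎

The simplest case of the criterion already disposes of ridges.

**COROLLARY 3.6.** *Under* A1 *and* A2, *almost surely some limit point of $\{x_k\}$ is stationary.*

*Proof.* Let $S$ consist of the points of $\{f\le c_0\}$ at distance at least $1/l$ from the stationary set, and let $m=\min f-1$. A partition of unity gives a Lipschitz field with $W\cdot\nabla f\ge f-m+1$ a.e. on the compact set $S$. Apply Proposition 3.5(a) with $\Gamma\equiv1$, $\epsilon=1$, any $\tau$ satisfying (3.5), and $\alpha=\tau+1$. The conclusion follows on taking $l=1,2,\dots$, because the stationary set is closed. ∎

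### 3.4. Main convergence result.

Let $\hat x$ be a nondegenerate stationary point, and let $m=f(\hat x)$. For a small $t_0>0$, define
$$\Gamma=\min\{\|s\|^2+\|u\|,\ t_0\}$$
near $\hat x$, and set $\Gamma=t_0$ elsewhere. Then (3.4) holds with
$$\alpha=j/2+(n-j).$$

By Definition 3.1, the field $(s_+,-s_-,V(u))$ satisfies

$$(s_+,-s_-,V(u))\cdot\nabla\tilde f\ \ge\ 2\|s\|^2+\|u\|-O(\|s\|\|u\|)\ \ge\ \Gamma/2 \tag{3.9}$$

a.e. near $\hat x$. Consequently $\hat x$ is an isolated stationary point. Under A1 and A3, each level set therefore contains finitely many stationary points.

Let $g$ be the directional derivative of $\tilde f(0,\cdot)$ at zero. Integrating the first estimate in Definition 3.1(ii) gives

$$\tilde f(s,u)=\|s_+\|^2-\|s_-\|^2+g(u)+o(\|u\|). \tag{3.10}$$

In particular, $|\tilde f|=O(\Gamma)$. The point $\hat x$ has exactly one of four types:

- **Type I:** $g(\omega)\le0$ for some $\omega\ne0$.
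- **Type II:** $j=n$, and $s_-$ is present.
- **Type III:** $0<j<n$, $g>0$ away from zero, and $s_-$ is present.
- **Type IV:** $g>0$ away from zero (a vacuous condition if $j=n$), and $s_-$ is absent.

By (3.10), a point of type IV is a strict local minimizer.

**LEMMA 3.7.** *The function $\Gamma$ leaks below $m$ if $\hat x$ has type* I *or* II. *It also does so if $\hat x$ has type* IV *and some basis line through $\hat x$ meets $\{f<m\}$.*

*Proof.* For types I and II we first establish the following property. There is a constant $C$ such that, for each small $t$, a side length can be chosen so that every coordinate cube of that side centered in $\{\Gamma\le t\}$ satisfies two conditions:

- it lies in $\{f<m+Ct\}$;
- at least a fraction $1/C$ of it lies in $\{f<m\}$.

For type II, take the side to be a large multiple of $\sqrt t$. The cube then contains $\{\|s\|^2\le t\}$, and the property follows from Definition 3.1(i).

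For type I, normalize $\|\omega\|=1$. Definition 3.1(iii) and the Lipschitz continuity of $V$ give a constant $c>0$ such that $V(\omega)\cdot\nabla_u\tilde f\ge1/2$ a.e. where $\|u-\lambda\omega\|\le c\lambda$, for small $s$ and $\lambda$. Integrating along $-V(\omega)$ and letting $\lambda\downarrow0$ shows that $g(\omega-c'V(\omega))\le-c'/2$ for small $c'>0$. By homogeneity, there is a vector $u_*$ with $g(u_*)=-3$.

If $\Gamma(s,u)\le t$ and $t$ is small, (3.10) gives $\tilde f(s,tu_*)\le-t$. The point $(s,tu_*)$ is at distance $O(t)$ from $(s,u)$. Since $f$ is Lipschitz, a ball about it with radius proportional to $t$ lies in $\{f<m\}$. A side equal to a large multiple of $t$ therefore has the property.

Now let $\Psi=0$ on $\{f<m\}$. Under the uniform distribution on one of these cubes, the Cauchy–Schwarz inequality gives $\mathbb E\Psi^2\le C\operatorname{Var}\Psi$. The Efron–Stein inequality [11] states that, for a product measure,
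$$\operatorname{Var}\Psi\le\sum_i\mathbb E\operatorname{Var}_i\Psi,$$
where $\operatorname{Var}_i$ is the variance in the $i$th coordinate alone.

Choose a maximal set of centers in $\{\Gamma\le t\}$ whose mutual distances in the maximum norm exceed half the side. The corresponding cubes cover $\{\Gamma\le t\}$ and overlap at most $2^n$ times. Summing over them gives
$$\int_{\{\Gamma\le t\}}\Psi^2\le2^nC\,\mathcal V_{m+Ct}(\Psi),$$
which implies (3.3).

For type IV, let $d_i$ be the direction of the given line. For small $t$, each parallel line $\ell$ that meets $\{\Gamma\le t\}$ contains a segment $I\subset\{f<m\}$ of fixed length. This segment is disjoint from $I'=\ell\cap\{\Gamma\le t\}$ and is longer than $I'$. Hence, for every $a$,
$$\int_{I'}\Psi^2\le2\int_{I'}(\Psi-a)^2+2a^2\operatorname{length}(I')\le2\int_{I\cup I'}(\Psi-a)^2 .$$
Since $I\cup I'\subset\{f<m+Ct\}$, integration over $\ell$ gives (3.3). ∎

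The next lemma constructs the field $W$ from an approximate Euler identity for the weighted homogeneous function in (3.10).

**LEMMA 3.8.** *Assume* A1, A3, *and* A4. *Let $\tau_0=\alpha-\frac12\dim s_-$ if $\hat x$ has type* III, *and let $\tau_0=\alpha$ otherwise. There is a constant $C_1>0$ with the following property. For each $\epsilon\in(0,1)$, there are a Lipschitz field $W$ and a $\delta>0$ such that* (3.5) *holds with $\tau=\tau_0+C_1\epsilon$ and $S=\{m<f<m+\delta\}$.*

*Proof.* Put $\sigma=0$ for type III and $\sigma=1$ otherwise. For a linear map $B:\mathbb R^{n-j}\to\mathbb R^j$, consider the field
$$E(s,u)=\big((s_+/2,\ \sigma s_-/2)+Bu,\ \ u\big).$$
For every $B$, Definition 3.1 gives

$$E\cdot\nabla\tilde f=\tilde f+(1-\sigma)\|s_-\|^2+o(\Gamma)\ge\tilde f-o(\Gamma). \tag{3.11}$$

Transported to the original coordinates, $E$ is $C^1$ and vanishes at $\hat x$. Its Jacobian $DE(\hat x)$ has trace $\tau_0>0$.

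We choose $B$ so that every diagonal entry of $DE(\hat x)$ equals $\tau_0/n$. If $j=0$ or $j=n$, then $DE(\hat x)$ is already a multiple of the identity. Otherwise, varying $B$ adds to $DE(\hat x)$ an arbitrary element of
$$\operatorname{span}\{w\xi^T:\ w\in T,\ \xi\in T^\perp\}.$$
A diagonal matrix $\Lambda$ is orthogonal to this space exactly when $\xi\cdot\Lambda w=0$ for all such $w$ and $\xi$, that is, when $\Lambda T\subset T$. By A4, $\Lambda$ is then a multiple of the identity. So the diagonals of the matrices in this space are all the vectors with sum zero, and the required $B$ exists.

Choose $\delta_0>0$ so that $\hat x$ is the only stationary point in the compact set $\{m\le f\le m+\delta_0\}$. Using a partition of unity, combine the field in (3.9) with constant ascent directions at the other points of this set. After scaling, this gives a Lipschitz field $W_0$, independent of $\epsilon$, with $W_0\cdot\nabla f\ge3\Gamma$ a.e. on the set.

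Given $\epsilon$, choose a ball about $\hat x$ on which
$$\partial_iE_i\le\tau_0/n+\epsilon\quad\text{and}\quad E\cdot\nabla f\ge\tilde f-\epsilon\Gamma\quad\text{a.e.}$$
Take a Lipschitz cutoff $0\le\chi\le1$ that is supported in this ball, equals one near $\hat x$, and satisfies $\|x-\hat x\|\,\|\nabla\chi(x)\|\le\epsilon$. A truncated affine function of $\log\|x-\hat x\|$ will do. Set
$$W=\chi E+\epsilon W_0 .$$
Since $\|E(x)\|=O(\|x-\hat x\|)$, we have $\partial_iW_i\le(\tau_0+C_1\epsilon)/n$ with $C_1$ independent of $\epsilon$.

Finally, choose $0<\delta\le\delta_0$ with $\delta\le\epsilon\inf_{\{\chi<1\}}\Gamma$. Then, a.e. on $S$,
$$W\cdot\nabla f\ge\chi\tilde f+2\epsilon\Gamma\ge\tilde f+\epsilon\Gamma .\qquad∎$$

**THEOREM 3.9.** *Under* A1–A4, *from almost every starting point and with probability one, the iterates have a limit point $\hat x$ that is a strict local minimizer, and $f(x_k)\downarrow f(\hat x)$. If* A5 *also holds, then the whole sequence converges to $\hat x$.*

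*Proof.* By Corollary 3.6, some limit point is one of the finitely many stationary points in $\{f<c_0\}$. Fix one of these points $\hat x$, and let $m=f(\hat x)$. The values $f(x_k)$ decrease strictly. So if $\hat x$ is a limit point, then for every $\delta>0$ the iterates eventually remain in $\{m<f<m+\delta\}$. We always take $\delta\le c_0-m$.

If $\hat x$ has type III, choose $\epsilon$ in Lemma 3.8 so that $\tau<\alpha$. By Proposition 3.5(a), $\hat x$ is almost surely not a limit point.

If Lemma 3.7 applies to $\hat x$, let $H$ be its constant and put $K=2C_1+2$. Then choose $\epsilon$ so small that
$$C_1\epsilon<\frac{\alpha e^{-HK-1}}{4nH}.$$
Lemma 3.8 gives $\tau-\alpha=C_1\epsilon$, so Proposition 3.5(b) applies. Again $\hat x$ is almost surely not a limit point.

Thus the stationary limit point $\hat x$ has type IV, and $f\ge m$ on every basis line through it. This proves the first statement.

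Under A5, we have $f>m$ on these lines except at $\hat x$. Let $U$ be an open ball about $\hat x$ such that $f>m$ on $\overline U\setminus\{\hat x\}$. We claim that, for some $\delta>0$, every improving point on a basis line through a point of $U\cap\{f<m+\delta\}$ lies in $U$. Otherwise, compactness would give a point outside $U$, on a basis line through $\hat x$, with value at most $m$.

The iterates enter $U\cap\{f<m+\delta\}$, and by the claim they stay there. Since $f(x_k)\to m$, they converge to $\hat x$. ∎

### 3.5. Results for semialgebraic objectives.

We now show that A2–A5 hold generically. We use two results on stratifications.

**(S1)** [16] A semialgebraic set has a finite partition into semialgebraic $C^4$ manifolds, called strata, that satisfies the conditions of Verdier and Whitney. That is, let $X,Y$ be distinct strata, let $y_0\in Y\cap\overline X$, and let $x\in X$ and $y\in Y$ tend to $y_0$. Then every unit vector in $T_yY$ is within $O(\|x-y\|)$ of $T_xX$, and the distance from $(x-y)/\|x-y\|$ to $T_xX$ tends to zero.

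**(S2)** [5] Let $F$ be locally Lipschitz and semialgebraic near a semialgebraic set $Z$. Then $Z$ has a finite partition into semialgebraic $C^1$ manifolds $\Sigma$ on which $F$ is $C^1$. The partition can be chosen so that, for $z\in\Sigma$, the orthogonal projection onto $T_z\Sigma$ of each element of $\partial F(z)$ is the gradient of $F|_\Sigma$.

**PROPOSITION 3.10.** *If $f_0$ is locally Lipschitz and semialgebraic, then $f(x)=f_0(x)-v^Tx$ satisfies* A3 *for almost every $v$.*

*Proof.* Such a function is directionally differentiable, because its difference quotients are bounded semialgebraic functions of the step.

*Condition* (ii). Apply (S1) to the graph of $f_0$. Since $f_0$ is locally Lipschitz, the strata have no vertical tangent vectors. They therefore project to a partition of $\mathbb R^n$ into manifolds on which $f_0$ is $C^4$. The open ones cover almost all of $\mathbb R^n$.

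Cover the projected strata by countably many semialgebraic patches. After a permutation of the variables, each patch can be taken to be a graph $\{(s,\gamma(s))\}$. Near a patch, use the coordinates $x=(s,\gamma(s)+u)$, and split $v=(v_1,v_2)$ accordingly.

At a point of an open stratum, the graph of $f_0$ has normal $(\nabla f_0,-1)$. Pair this normal with the tangent and secant vectors in (S1), at the points lying over $(s,u)$ and $(s,0)$. This gives the two estimates of Definition 3.1(ii) for $f_0$ near every point of the patch. They are preserved by the addition of a $C^2$ function and by a $C^2$ change of the variable $s$.

*Condition* (i). By the first of these estimates, a stationary point $(s_0,0)$ of $f$ is a critical point of $f(\cdot,0)$. Equivalently, $v=\Phi(s_0,v_2)$, where
$$\Phi(s,\xi)=\big(\nabla_sf_0(s,0)-D\gamma(s)^T\xi,\ \ \xi\big).$$
By Sard's theorem, almost every $v$ is a regular value of all the maps $\Phi$. The Hessian of $f(\cdot,0)$ at $s_0$ is then nonsingular, and the Morse lemma gives (i).

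*Condition* (iii). Suppose that $j<n$. For a unit vector $\omega$, let $\mathcal G(s_0,\omega)$ be the convex hull of the limits of $\nabla_uf_0(s,u)$ as $(s,u)\to(s_0,0)$ within open strata and $u/\|u\|\to\omega$. We claim that $\bigcup_\omega\mathcal G(s_0,\omega)$ is a null subset of $\mathbb R^{n-j}$.

Consider the supremum of
$$\frac{|u\cdot\nabla_uf_0(s,u)-f_0(s,u)+f_0(s,0)|}{\|u\|}$$
over points of open strata with $s$ in a small closed ball about $s_0$ and $\|u\|\le\lambda$. It is semialgebraic in $\lambda$ and tends to zero with $\lambda$. Hence it is $O(\lambda^{1/p})$ for some positive integer $p$. For $\frac12<\|\omega\|<2$ and small $t\ne0$, put
$$F(s,t,\omega)=\frac{f_0(s,|t|^p\omega)-f_0(s,0)}{|t|^p}.$$
Its partial derivatives are bounded a.e. For $\nabla_sF$ this follows from the first estimate in (ii), and for $\partial_tF$ from the choice of $p$. The remaining derivative is $\nabla_\omega F=\nabla_uf_0$. So $F$ extends across $t=0$ as a locally Lipschitz semialgebraic function.

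Each $\xi\in\mathcal G(s_0,\omega)$ is the last component of an element of $\partial F(s_0,0,\omega)$. Apply (S2) with $Z=\{(s_0,0,\omega):\|\omega\|=1\}$. For $\omega$ in a piece $\Sigma$, this determines the projection of $\xi$ onto $T_\omega\Sigma$. The second estimate in (ii) also gives $\xi\cdot\omega=F(s_0,0,\omega)$. The pairs $(\omega,\xi)$ that satisfy these equations form a semialgebraic set of dimension
$$\dim\Sigma+(n-j-1-\dim\Sigma)=n-j-1 .$$
This proves the claim.

The set $\{(s,\xi):\xi\in\bigcup_\omega\mathcal G(s,\omega)\}$ is relatively closed, and it is null by Fubini's theorem. Its image under $\Phi$ is therefore null. For $v$ outside this image, at a stationary point we have $v_2\notin\mathcal G(s_0,\omega)$ for every $\omega$.

Since $\nabla_uf=\nabla_uf_0-v_2$, separation gives a vector $w_\omega$ such that $w_\omega\cdot\nabla_uf\ge1$ a.e., for $(s,u)$ near $(s_0,0)$ and $u/\|u\|$ near $\omega$. A finite smooth partition of unity $\{\chi_l\}$ on the sphere now gives
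$$V(u)=\|u\|\sum_l\chi_l(u/\|u\|)\,w_{\omega_l}.$$

*Distinct values.* For regular values $v$, all stationary points lie on countably many $C^1$ branches $x(v)$, given by local inverses of the maps $\Phi$. Along a branch, the value $f_0(x(v))-v^Tx(v)$ has gradient $-x(v)$. Where two branches give different points, the difference of their values thus has nonzero gradient. It can vanish there only on a null set. ∎

**LEMMA 3.11.** *Under* A1 *and* A3, *assumptions* A2, A4, *and* A5 *hold for almost every orthonormal basis.*

*Proof.* There are countably many stationary points. Hence $\nabla f\ne0$ a.e., and Fubini's theorem gives A2.

Suppose that $0<j<n$ and that $T$ is invariant under a diagonal matrix that is not a multiple of the identity. Then $T$ is the sum of its intersections with two complementary coordinate subspaces, of dimensions $l$ and $n-l$ with $0<l<n$. For almost every basis, these intersections have dimensions $\max\{j+l-n,0\}$ and $\max\{j-l,0\}$. Their sum is less than $j$, which proves A4.

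Let $\hat x$ be a strict local minimizer with value $m$. The compact set $\{f=m\}\setminus\{\hat x\}$ contains no stationary point. It is therefore locally a Lipschitz graph with $\{f<m\}$ on one side. Project it radially from $\hat x$ onto the unit sphere. By Rademacher's theorem and the area formula [12], the points with no tangent plane, or with a tangent plane through $\hat x$, have a null image. So almost every line through $\hat x$ crosses into $\{f<m\}$ wherever it meets this set. This proves A5. ∎

**THEOREM 3.12.** *Let $f_0:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. For almost every $v$ such that $f(x)=f_0(x)-v^Tx$ has bounded level sets, almost every orthonormal basis, and almost every starting point, the iterates converge with probability one to a strict local minimizer of $f$.*

*Proof.* Combine Proposition 3.10, Lemma 3.11, and Theorem 3.9. ∎

For piecewise affine functions, a local minimizer is obtained even when the basis is prescribed.

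**COROLLARY 3.13.** *Let $f_0$ be continuous and piecewise affine with finitely many pieces, and use the coordinate directions. For almost every $v$ such that $f(x)=f_0(x)-v^Tx$ has bounded level sets, and almost every starting point, with probability one some limit point is a strict local minimizer of $f$.*

*Proof.* Assumption A2 excludes finitely many values of each coordinate of $v$, and Proposition 3.10 gives A3. Near a stationary point, $f-f(\hat x)$ coincides with its directional derivative. By (3.10), this derivative is invariant under translation by $T$. Since stationary points are isolated, $T=\{0\}$. So A4 holds and Theorem 3.9 applies. ∎

The exceptional starting points cannot be removed, because a nonstationary point may minimize $f$ strictly on every basis line through it. The next result shows that the perturbation cannot be removed either, whatever rule is used for the steps.

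**PROPOSITION 3.14.** *Let $n\ge4$. Consider any method, possibly randomized, that evaluates the objective only on basis lines through its iterates and moves along those lines without increasing the objective. Fix a probability distribution for the orthonormal basis and the starting point, and let $p<1$. Then there is a locally Lipschitz semialgebraic function with bounded level sets for which, with probability at least $p$, no limit point is a local minimizer.*

*Proof.* For a unit vector $\omega$ and $0<\epsilon<1/4$, set
$$f_\omega(x)=\|x\|^2-2\max\big\{0,\ \min\{\|x\|^2,1\}-\operatorname{dist}(x,[0,\omega])/\epsilon\big\},$$
where $[0,\omega]$ is a segment. This function differs from $\|x\|^2$ on an open set $A_\omega\subset\{0<\|x\|<2\}$. One bounding ball therefore serves for all these functions.

No point outside $A_\omega$ is a local minimizer of $f_\omega$. Such a point would locally minimize $\|x\|^2$, and so would be the origin. But $f_\omega(t\omega)=-t^2$ for $0<t<1$.

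Run the method on $\|x\|^2$, and let $\mathcal L$ be the union of all basis lines through its iterates. The absolute value of each coordinate of $x_k$ is nonincreasing. Fix $l\ge0$, and put $\delta=\epsilon2^{-l}$. By this monotonicity, the projections of the iterates onto $d_i^\perp$ that have norm at most $2^{1-l}$ meet $O(1/\delta)$ cells of a grid of side $\delta2^{-l}$. Hence $O(\delta^{-2})$ cubes of this side cover
$$\mathcal L\cap\{2^{-l}\le\|x\|\le2^{1-l}\}.$$
If a point $y$ of this shell lies in $A_\omega$, then $\omega$ is within $O(\delta)$ of $y/\|y\|$. The set of $\omega$ for which $A_\omega$ meets $\mathcal L$ in this shell thus has measure $O(\delta^{n-3})$. The constants depend only on $n$.

Summing over $l$ shows that, for an independent uniform $\omega$, the set $A_\omega$ meets $\mathcal L$ with probability $O(\epsilon)$. The same bound then holds for some fixed $\omega$. When $A_\omega$ misses $\mathcal L$, the runs on $f_\omega$ and on $\|x\|^2$ coincide, and all their limit points lie outside $A_\omega$. It remains to take $\epsilon$ small. ∎

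The results of this section form a hierarchy, as in [2]. Each statement holds from almost every starting point and with probability one.

(i) Under A1 and A2, some limit point is Clarke stationary.

(ii) Under A1–A4, some limit point is a strict local minimizer.

(iii) Under A1–A5, the whole sequence converges to a strict local minimizer.

## 4. Concluding remarks.

In [2], the optimality conditions at a nonsmooth limit point are limited by the directions that GPS uses. On generic semialgebraic Lipschitz problems, finiteness of the direction set does not by itself cause this limitation. Reluctant moves keep the iterates from collapsing onto ridges. Drops, taken at the right rate, keep them spread around a stationary point until any region of descent is found.

We make no claim that the method is efficient. The number of samples grows with $k$, and the constant in (3.3) can be exponential in $n$ when the descent cone is narrow. The proof also relies on continuity along lines. Constraints may therefore enter through Lipschitz penalty terms, but the barrier treatment of [2, 17] is not covered. We do not know whether the results extend to linear constraints with conforming directions, or whether A4 can be dropped.

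## REFERENCES

[1] M. A. Abramson, *Second-order behavior of pattern search*, SIAM J. Optim., 16 (2005), pp. 515–530.

[2] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[3] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[4] P. Bianchi, W. Hachem, and S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, Math. Oper. Res., 49 (2024).

[5] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[6] P.-Y. Bouchet, C. Audet, and L. Bourdin, *Convergence towards a local minimum by direct search methods with a covering step*, arXiv:2401.07097, 2024.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

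[8] P. Contucci, C. Giardinà, C. Giberti, F. Unguendoli, and C. Vernia, *Interpolating greedy and reluctant algorithms*, arXiv:math-ph/0309063, 2003.

[9] D. Davis, D. Drusvyatskiy, and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[10] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[11] B. Efron and C. Stein, *The jackknife estimate of variance*, Ann. Statist., 9 (1981), pp. 586–596.

[12] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[13] M. Goresky and R. MacPherson, *Stratified Morse Theory*, Springer, Berlin, 1988.

[14] D. Greenstein and N. Hallak, *Achieving directional-stationarity from a single random direction step*, arXiv:2605.22045, 2026.

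[15] R. Holley and D. Stroock, *Simulated annealing via Sobolev inequalities*, Comm. Math. Phys., 115 (1988), pp. 553–569.

[16] Ta Lê Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math., 42 (1998), pp. 347–356.

[17] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM J. Optim., 10 (2000), pp. 917–941.

[18] E. S. Riis, M. J. Ehrhardt, G. R. W. Quispel, and C.-B. Schönlieb, *A geometric integration approach to nonsmooth, nonconvex optimisation*, arXiv:1807.07554, 2018.

[19] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.

[20] P. Tseng, *Convergence of a block coordinate descent method for nondifferentiable minimization*, J. Optim. Theory Appl., 109 (2001), pp. 475–494.

[21] Z. B. Zabinsky, R. L. Smith, J. F. McDonald, H. E. Romeijn, and D. E. Kaufman, *Improving hit-and-run for global optimization*, J. Global Optim., 3 (1993), pp. 171–192.
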